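\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{remarks}{Remarks}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\KL}{KL}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\rms}[1]{[\![#1]\!]}

\title{The redundancy of compression with quantum retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A string $x\in\{0,1\}^m$ with at most $n$ ones is to be stored so that each of its bits can be retrieved with $t$ quantum probes. We study the \emph{redundancy} of this task: the number of bits needed beyond the information-theoretic minimum. Let $n=\lfloor pm\rfloor$, where $p\in(0,1/2)$ is fixed and is not too well approximated by dyadic rationals; $p=1/3$ qualifies, as does almost every $p$. If retrieval must be exact, we show that the optimal redundancy is $m2^{-\Theta(t)}$ for $t\le c\log m$, the same as for classical deterministic retrieval. If retrieval may err with probability $1/3$, it is $m2^{-\Theta(t^2)}$ for $t\le c\sqrt{\log m}$. This gain requires adaptivity. The constants depend on $p$, and the schemes are not explicit.
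\end{abstract}

\section{Introduction}

Let $B(m,n)$ be the set of $m$-bit strings with at most $n$ ones. We wish to encode each $x\in B(m,n)$ as a string $y\in\{0,1\}^s$ from which any requested bit $x_i$ can be obtained with $t$ quantum probes. Counting shows that $s\ge\log|B(m,n)|$, and the excess $s-\log|B(m,n)|$ is called the \emph{redundancy}. Dhamapurkar, Garg, Paraashar and Radhakrishnan~\cite{DGPR} recently gave exact schemes with $s=O(n^{1-1/t}m^{1/t}\log^{1-1/t}(m/n))$. Once $t$ reaches $\log(m/n)$, this is within an absolute constant factor of the counting bound. How much closer can further probes take us?

Write $r_D(m,n,t)$, $r_Q(m,n,t)$ and $r_{BQ}(m,n,t)$ for the least redundancy when the $t$ adaptive probes are, respectively, classical deterministic, exact quantum (the model of~\cite{DGPR}), and quantum with error at most $1/3$. In all three cases the encoding is deterministic, and the guarantee holds for every $x$ and every $i$. Call a real number $p$ \emph{far from dyadic} if there is an $\alpha$ such that $\dist(p,2^{-d}\Z)\ge 2^{-\alpha d}$ for all integers $d\ge1$. Rationals whose reduced denominator is not a power of two are far from dyadic, and by the Borel--Cantelli lemma so is almost every real number.

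\begin{theorem}\label{thm:main}
Let $p\in(0,1/2)$ be far from dyadic. There is a $c>0$ such that for all large $m$ and $n=\lfloor pm\rfloor$,
\begin{align*}
r_Q(m,n,t)&=m\,2^{-\Theta(t)} &&\text{for } 1\le t\le c\log m,\\
r_{BQ}(m,n,t)&=m\,2^{-\Theta(t^2)} &&\text{for } 1\le t\le c\sqrt{\log m}.
\end{align*}
The implied constants depend only on $p$.
\end{theorem}

\begin{remarks}
\begin{enumerate}
\item[(a)] At these densities, to come within a factor $1+\epsilon$ of the counting bound (for small $\epsilon$ and large $m$) takes $\Theta(\log(1/\epsilon))$ exact probes, but only $\Theta(\sqrt{\log(1/\epsilon)})$ bounded-error probes. In particular, the constant factor in~\cite{DGPR} cannot be brought down to $1+o(1)$ with $O(\log(m/n))$ probes, even if errors are allowed.
\item[(b)] The lower bound used in~\cite{DGPR} comes from the inequality of Radhakrishnan, Sen and Venkatesh~\cite{RSV} for exact schemes,
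\begin{equation}\label{eq:rsv}
|B(m,n)|\le\sum_{j\le nt}\binom{s}{j}.
\end{equation}
For $t\ge m/n$ and $s\le m$ the right side is $2^s$, so \eqref{eq:rsv} forces no redundancy at all.
\item[(c)] Some condition on the density is needed: for $n=m/2$, the encoding $y=x$ has redundancy at most $1$.
\end{enumerate}
\end{remarks}

Theorem~\ref{thm:main} combines a lower bound and a construction, each of which holds more widely.

\begin{theorem}\label{thm:lower}
There are absolute integer constants $C$ and $c_0$ with the following property. Let $1\le n\le m/2$, and consider a scheme for $B(m,n)$ with $t\ge1$ quantum probes. Put
\[
d=\begin{cases}
2t&\text{if the scheme is exact,}\\
400t&\text{if it has bounded error and is non-adaptive,}\\
c_0t^2&\text{if it has bounded error and is adaptive,}
\end{cases}
\]
and $\delta=\dist(n/m,\,2^{-d}\Z)$. Then the redundancy is at least $2^{-Cd}\delta^6m-1$.
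\end{theorem}

\begin{theorem}\label{thm:upper}
For every $p_0\in(0,1/2]$ there is a $c>0$ such that for all large $m$ and all $n$ with $p_0m\le n\le m/2$,
\[
r_{BQ}(m,n,t)\le m2^{-ct^2}\quad(1\le t\le\sqrt{\log m}),\qquad
r_D(m,n,t)\le m2^{-ct}\quad(1\le t\le\log m).
\]
\end{theorem}

Since $\delta\le n/m$, Theorem~\ref{thm:lower} says nothing about very sparse strings. As in~\cite{DGPR}, our schemes come from the probabilistic method, and we charge only for space and probes.

\subsection*{Prior work and what the new bounds add}

The trade-off between space and bit probes for this problem, also known as static set membership, was studied classically by Buhrman, Miltersen, Radhakrishnan and Venkatesh~\cite{BMRV}, and in the quantum setting in~\cite{RSV,DPR,DGPR}. The result closest to ours is due to Viola~\cite{Viola}, who proved that classical deterministic schemes for $n=m/3$ have redundancy at least $m2^{-O(t)}-O(\log m)$. Very small redundancy is achievable with $O(\log m)$ classical bit probes: improving on P\u{a}tra\c{s}cu~\cite{Pat} and Yu~\cite{Yu}, Hu, Liang, Yu, Zhang and Zhou~\cite{HLYZZ} obtained polylogarithmic redundancy with a constant number of word probes. Horacsek, Lee, Shinkar, Viola and Zhou~\cite{HLSVZ} studied the related problem of sampling biased bits locally from a nearly optimal number of uniform bits, where dyadic biases are again special. We know of no earlier lower bound for quantum probes that continues to force redundancy after \eqref{eq:rsv} has become trivial.

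\medskip\noindent\emph{Classical versus quantum:}
For sparse strings, two exact quantum probes are far more powerful than two classical ones~\cite{DPR,DGPR}. Near the counting bound, at the densities of Theorem~\ref{thm:main}, exact quantum retrieval saves at most a constant factor in the number of probes. Bounded-error quantum retrieval is quadratically better than both deterministic and exact quantum retrieval. For instance, it achieves redundancy $m^{1-\Omega(1)}$ with $\sqrt{\log m}$ probes, where they need $\Omega(\log m)$. Theorem~\ref{thm:lower} also applies to classical randomized retrieval, but we do not determine the trade-off for that model.

\medskip\noindent\emph{Adaptive versus non-adaptive:}
The adaptive and non-adaptive upper bounds of~\cite{DGPR} differ, but no separation between the two models is proved there. Theorems~\ref{thm:lower} and~\ref{thm:upper} give one for bounded error: at the densities of Theorem~\ref{thm:main}, non-adaptive schemes need quadratically more probes to reach the same redundancy.

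\medskip\noindent\emph{Methods:}
The plan of our lower bound is Viola's. After a few popular memory bits are fixed, a memory with small redundancy looks uniform to most queries, and on a uniform memory a shallow decision tree accepts with a dyadic probability. Both steps need new arguments here, because a quantum probe can touch the whole memory, and because the algorithm need not be exact on strings that are not valid encodings. For the first step we combine the hybrid argument~\cite{BBBV} with Marton's coupling~\cite{Marton}. Fixing oracle bits to make the rest look uniform is the presampling idea of Unruh~\cite{Unruh}. Query weights and concentration of measure are also central to recent work on the Aaronson--Ambainis conjecture~\cite{BDST,CKT,AvgTal}; the simulations obtained there for high-entropy inputs have a cost polynomial in the entropy deficit, which for us may be linear in $m$. For the second step we prove a statement in the spirit of the Kindler--Safra theorem~\cite{KS}. The exponent $t^2$ enters through a consequence~\cite{ABKRT} of Huang's sensitivity theorem~\cite{Huang}.

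Our schemes use a sparse random code, analysed by a second moment argument in the style of Wainwright and Martinian~\cite{WM}. From~\cite{DGPR} we take the idea of reading a short pointer with one Bernstein--Vazirani probe.

\section*{AI statement}
This manuscript, including its proofs, was produced by Claude, an AI system made by Anthropic. It has not been refereed or formally verified.

\section{Preliminaries}

Logarithms are to base $2$. We write $\wt$ for Hamming weight, $H$ for Shannon entropy, $h$ for the binary entropy function, and $\KL(a\|p)$ for the divergence between coins of bias $a$ and $p$.

\begin{definition}[Schemes]
A $t$-probe scheme for $B(m,n)$ consists of a map $f:B(m,n)\to\{0,1\}^s$ and, for each $i\in[m]$, a quantum algorithm with $t$ calls to the oracle
\[
O_y=\sum_{j=0}^{s}(-1)^{y_j}P_j,\qquad y_0=0,
\]
where $P_j$ projects on the states whose address register holds $j$. The algorithm applies arbitrary unitaries between calls, and ends with a projective measurement with outcomes $0$ and $1$. Let $\psi_i(y)$ be its state before the measurement, and $a_i(y)$ the probability of outcome $1$. The scheme is \emph{exact} if $a_i(f(x))=x_i$ for all $x$ and $i$, and has \emph{bounded error} if $|a_i(f(x))-x_i|\le1/3$ for all $x$ and $i$. It is \emph{non-adaptive} if the calls form a single application of $O_y^{\otimes t}$ to $t$ address registers.
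\end{definition}

\begin{remark}
The idle address $0$ provides controlled queries, so that a classical probe costs one quantum probe. The oracle in~\cite{DGPR} has no such address, but one can be supplied by appending a zero to $y$; the optimal lengths thus differ by at most one bit. Intermediate measurements can be deferred, so our lower bounds allow them. In every scheme, $f$ is injective.
\end{remark}

\subsection{Standard facts}

For a real function $Q$ on a Boolean cube, means and norms are taken under the uniform distribution, and $Q=\sum_T\widehat Q(T)\chi_T$ is its Fourier expansion. We use the following results.
\begin{enumerate}
\item[(F1)] After $\tau$ probes, the probability of any measurement outcome is a polynomial in $y$ of degree at most $2\tau$~\cite{BBCMW}.
\item[(F2)] If $Q$ has degree at most $d$, then $\|Q\|_2\le3^d\|Q\|_1$~\cite[Chapter 9]{OD}.
\item[(F3)] Let $\theta$ be a uniform string, and let $\xi$ be an independent string whose bits are independent with $\E(-1)^{\xi_j}=\beta\in[0,1]$. If the sets $S$ and $S'$ both have density $\nu$, then $\Pr[\theta\in S,\ \theta\oplus\xi\in S']\le\nu^{2/(1+\beta)}$. This is two-function hypercontractivity~\cite[Chapters 9 and 10]{OD}.
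\item[(F4)] There is an integer $c_0\ge1$ such that a total Boolean function that is everywhere within $2/5$ of a $[0,1]$-valued polynomial of degree at most $2t$ has degree at most $c_0t^2$~\cite[Theorem 4]{ABKRT}. (Changing the error from $1/3$ to $2/5$ affects only the constant.)
\item[(F5)] $\KL(a\|p)\ge2(a-p)^2$, and in particular $1-h(a)\ge(1-2a)^2/2$. Also, $2^{mh(n/m)}/(m+1)\le\binom mn\le2^{mh(n/m)}$.
\item[(F6)] If $V$ is a function of $N$ independent variables, and changing one variable changes $V$ by at most $1$, then each of $\Pr[V\ge\E V+\lambda]$ and $\Pr[V\le\E V-\lambda]$ is at most $e^{-2\lambda^2/N}$ (McDiarmid's inequality).
\item[(F7)] $B(m,n)$ has a classical deterministic scheme with three adaptive probes and $O(\sqrt{mn\log(2m/n)})$ bits~\cite{GR}.
\end{enumerate}

\subsection{Expander graphs}

Our schemes need a sparse matrix over $\F_2$ that increases the weight of all light vectors. We obtain it from the usual random construction of unique-neighbor expanders.

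\begin{lemma}\label{lm:expander}
Let $\gamma\ge1$, $D\ge2$, $N\ge2$ and $\ell\le\gamma N$ be positive integers, and let $\varepsilon=(1000\gamma)^{-2}$. There is a matrix $W\in\F_2^{N\times\ell}$ with at most $12\gamma D$ ones in each row, such that $\wt(Wv)\ge D\wt(v)$ whenever $\wt(v)\le\varepsilon\ell/D^2$.
\end{lemma}

\begin{proof}
Let $R=\lfloor N/2\rfloor$, so that $\ell\le3\gamma R$. From each of $\ell$ left vertices draw $4D$ edges, with independent uniform endpoints in $[R]$. Fix a set of $a\le\varepsilon\ell/D^2$ left vertices and expose its edges one at a time. Each repeats an earlier endpoint with probability at most $4Da/R$. The set therefore has at most $3Da$ neighbors with probability at most $2^{4Da}(4Da/R)^{Da}=(64Da/R)^{Da}$. Since $64Da/R<1$ and $D\ge2$, the probability that this happens to some set of size $a$ is at most
\[
\left(\frac{e\ell}{a}\Bigl(\frac{64Da}{R}\Bigr)^2\right)^a\le\bigl(4096e\cdot9\gamma^2\varepsilon\bigr)^a\le9^{-a}.
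\]
These bounds sum to less than $1$, so we may fix a graph in which every such set has more than $3Da$ neighbors. The set sends out $4Da$ edges, so at least $2Da$ right vertices receive exactly one of them.

Split each right vertex into as few vertices of degree at most $12\gamma D$ as possible. This preserves the last property, and leaves at most $R+4D\ell/(12\gamma D)\le N$ right vertices. Let $W$ be the adjacency matrix modulo $2$, padded with zero rows.
\end{proof}

\section{The lower bounds}

We first show that if the redundancy is small, then the memory can be replaced by a uniform string from a large subcube with little effect on the final state of a typical query. On that subcube, the query is almost always confident of its answer. We then show that this forces the probability of the answer $1$ to be nearly dyadic.

\subsection{Replacing the memory by uniform bits}

\begin{lemma}\label{lm:couple}
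Let $\Psi(y)$ be the final state of a $t$-probe algorithm. Let $Y\in\{0,1\}^s$ be random with $H(Y)=s-\rho$, and let $L>0$. There are a partition of $\{0,1\}^s$ into subcubes and a random string $U$, jointly distributed with $Y$, such that if $\Pi$ is the subcube containing $Y$, then
\begin{enumerate}
\item[(i)] $H(\Pi)\le L$;
\item[(ii)] conditioned on $\Pi$, the string $U$ is uniform on $\Pi$;
\item[(iii)] $\E\|\Psi(Y)-\Psi(U)\|^2\le25^t\sqrt{8t\rho/L}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le\tau<t$, let $\Psi_\tau(y)$ be the state just before probe $\tau+1$, and let $\Psi_t=\Psi$. Define the query weights $w_{j,\tau}(y)=\|P_j\Psi_\tau(y)\|^2$ and $w_j=\sum_{\tau<t}w_{j,\tau}$. Then $\sum_jw_j(y)\le t$ for every $y$. Put $\kappa=t/L$.

\medskip\noindent\emph{The partition:}
Grow a decision tree as follows. At a node $v$ that $Y$ reaches with positive probability, if some unread coordinate $j$ has $\E[w_j(Y)\mid v]>\kappa$, read one such coordinate $j(v)$; otherwise stop. The leaves form our partition. Let $|\pi|$ be the depth of the leaf $\pi$. Summing over internal nodes, we get
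\[
\kappa\E|\Pi|=\kappa\sum_v\Pr[v]\le\sum_v\Pr[v]\,\E[w_{j(v)}(Y)\mid v]=\E\sum_{j\text{ read}}w_j(Y)\le t.
\]
The paths to the leaves form a prefix code, so $H(\Pi)\le\E|\Pi|\le L$. This proves (i). The entropy deficit at the leaf $\pi$ is $\rho_\pi=s-|\pi|-H(Y\mid\Pi=\pi)$, and
\begin{equation}\label{eq:deficit}
\E\rho_\Pi=s-\E|\Pi|-H(Y)+H(\Pi)\le\rho.
\end{equation}
We now condition on $\Pi=\pi$, and call the unread coordinates \emph{free}. Every free $j$ has $\E w_j(Y)\le\kappa$.

\medskip\noindent\emph{The coupling:}
Draw $U$ uniformly from $\pi$, and generate the free bits of $Y$ in order. Given the earlier bits, suppose that the likelier value of $Y_j$ has probability $(1+\beta_j)/2$. If $U_j$ is that value, set $Y_j=U_j$. Otherwise, using fresh randomness, set $Y_j\ne U_j$ with probability $\beta_j$. Since $U_j$ is independent of the earlier bits of $Y$, this gives $Y$ its correct distribution, and (ii) holds. Let $S=\{j:Y_j\ne U_j\}$, a random set of free coordinates. We have $\Pr[j\in S\mid U]\le\E[\beta_j\mid U]$. By Jensen's inequality, (F5) and the chain rule,
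\begin{equation}\label{eq:marton}
\E\sum_{j\text{ free}}\Pr[j\in S\mid U]^2\le\sum_{j\text{ free}}\E\beta_j^2\le2\sum_{j\text{ free}}\bigl(1-H(Y_j\mid Y_{<j})\bigr)=2\rho_\pi.
\end{equation}

\medskip\noindent\emph{One probe at a time:}
For a random vector $\Phi$ write $\rms{\Phi}=(\E\|\Phi\|^2)^{1/2}$, and for a set $J$ write $P_J=\sum_{j\in J}P_j$. Let $\Delta_\tau=\rms{\Psi_\tau(Y)-\Psi_\tau(U)}$, so that $\Delta_0=0$. The identity
\[
O_Y\Psi_\tau(Y)-O_U\Psi_\tau(U)=O_Y\bigl(\Psi_\tau(Y)-\Psi_\tau(U)\bigr)+(O_Y-O_U)\Psi_\tau(U)
\]
gives
\begin{equation}\label{eq:hybrid}
\Delta_{\tau+1}\le\Delta_\tau+2\rms{P_S\Psi_\tau(U)}.
\end{equation}
The free coordinates have small expected weight under $Y$, but perhaps not under $U$. So let $J$ consist of the free $j$ with $\E w_{j,\tau}(U)>4\kappa$, and let $J'$ consist of the other free coordinates. By the choice of $J$, we have $\rms{P_J\Psi_\tau(Y)}\le\frac12\rms{P_J\Psi_\tau(U)}$. The triangle inequality then yields
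\[
\rms{P_J\Psi_\tau(U)}\le2\Delta_\tau.
\]
For $J'$, note that $w_{j,\tau}$ is a non-negative polynomial of degree at most $2\tau$. By (F2),
\[
\sum_{j\in J'}\E\bigl[w_{j,\tau}(U)^2\bigr]\le81^\tau\sum_{j\in J'}\bigl(\E w_{j,\tau}(U)\bigr)^2\le81^\tau\cdot4\kappa.
\]
By Cauchy--Schwarz and \eqref{eq:marton},
\[
\rms{P_{S\cap J'}\Psi_\tau(U)}^2=\E\sum_{j\in J'}w_{j,\tau}(U)\Pr[j\in S\mid U]\le9^\tau\sqrt{8\kappa\rho_\pi}.
\]
Substituting in \eqref{eq:hybrid}, we obtain $\Delta_{\tau+1}\le5\Delta_\tau+2\cdot3^\tau(8\kappa\rho_\pi)^{1/4}$. By induction, $\Delta_t\le(5^t-3^t)(8\kappa\rho_\pi)^{1/4}$. To get (iii), square this bound and average over $\pi$, using \eqref{eq:deficit} and the concavity of the square root.
\end{proof}

\subsection{Confident answers have nearly dyadic probabilities}

The mean of an integer-valued polynomial of degree $d$ on the cube is a multiple of $2^{-d}$. We need a robust form of this fact, with a loss that is only exponential in $d$ and does not depend on the number of variables. Write $\eta(Q)=\E\dist(Q,\Z)$.

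\begin{lemma}\label{lm:dyadic}
If $R$ is a real function on a Boolean cube, of degree at most $d$ and with $\|R\|_2\le1$, then $\dist(\E R,\,2^{-d}\Z)\le2^{9d+9}\eta(R)$.
\end{lemma}

\begin{proof}
Put $\eta=\eta(R)$, $\lambda=3^{-d}/8$ and $\zeta=4\cdot6^d\eta$. If $\zeta>\lambda$, then $2^{9d+9}\eta>1$ and we are done. So assume $\zeta\le\lambda$.

Every real $z$ satisfies $|z|\le\dist(z,\Z)+2z^2$. Hence, by (F2), every $Q$ of degree at most $d$ satisfies $3^{-d}\|Q\|_2\le\eta(Q)+2\|Q\|_2^2$. For such $Q$ it follows that
\begin{equation}\label{eq:gap}
\|Q\|_2\le2\lambda\ \text{ and }\ \eta(Q)\le2^{d+1}\eta\quad\Longrightarrow\quad\|Q\|_2\le\zeta.
\end{equation}

Let $\nabla_jQ(u)=Q(u\oplus e_j)-Q(u)$ and $\nabla_S=\prod_{j\in S}\nabla_j$. The value of $\nabla_SR$ at a point is a signed sum of $2^{|S|}$ values of $R$, so $\eta(\nabla_SR)\le2^{|S|}\eta$. Also, $\nabla_S\chi_T$ equals $(-2)^{|S|}\chi_T$ if $S\subseteq T$, and is zero otherwise. Thus
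\[
\sum_S\|\nabla_SR\|_2^2=\sum_T5^{|T|}\widehat R(T)^2\le5^d.
\]
Call $S$ \emph{large} if $S=\emptyset$ or $\|\nabla_SR\|_2>\lambda$. There are at most $1+5^d/\lambda^2\le65\cdot45^d$ large sets, and each has at most $d$ elements.

Fix a large set $S$. Let $Q=\nabla_SR$, and let $A$ be the set of $j>\max S$ for which $S\cup\{j\}$ is not large (we take $\max\emptyset=0$). We claim that
\[
\|Q(\cdot\oplus1_{A'})-Q\|_2\le\zeta\qquad\text{for every }A'\subseteq A.
\]
This holds for $A'=\emptyset$. Adding an element $j$ to $A'$ raises the norm by at most $\|\nabla_jQ\|_2\le\lambda$, so the norm is then at most $\zeta+\lambda\le2\lambda$. By \eqref{eq:gap} it is in fact at most $\zeta$, and the claim follows by induction. Averaging over a uniformly random $A'\subseteq A$ gives
\begin{equation}\label{eq:small}
\sum_{T:\,T\cap A\ne\emptyset}\widehat Q(T)^2\le\zeta^2.
\end{equation}

For any set $S'$, let $R_{S'}$ be the result of averaging $\nabla_{S'}R$ over all coordinates greater than $\max S'$. For $j>\max S$ we have $\frac12R_{S\cup\{j\}}=-\sum_{T:\,\max T=j}\widehat Q(T)\chi_T$, and therefore
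\[
R_S=\nabla_SR+\frac12\sum_{j>\max S}R_{S\cup\{j\}}.
\]
By \eqref{eq:small}, the terms with $j\in A$ together contribute a function of norm at most $\zeta$.

Start from $R_\emptyset=\E R$ and apply this identity repeatedly, each time discarding the terms whose sets are not large. Each set arises at most once, since its elements are added in increasing order. We end with a family $\mathcal F$ of large sets such that
\[
\Bigl\|\E R-\sum_{S\in\mathcal F}2^{-|S|}\nabla_SR\Bigr\|_2\le|\mathcal F|\,\zeta.
\]
Each term of the sum has expected distance at most $\eta$ from $2^{-d}\Z$. Hence
\[
\dist(\E R,2^{-d}\Z)\le|\mathcal F|(\zeta+\eta)\le325\cdot270^d\eta\le2^{9d+9}\eta.\qedhere
\]
\end{proof}

The acceptance probability of a bounded-error algorithm need not be close to an integer, so we round it. The next lemma shows that the rounded function is close to a polynomial of low degree. As in~\cite{LMN}, we bound its Fourier tail by passing to a random function of fewer variables. With few enough variables, the algorithm is likely to be confident on \emph{all} inputs, and results about total functions apply.

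\begin{lemma}\label{lm:tail}
Let $a$ be the acceptance probability of a $t$-probe algorithm, regarded as a function on a subcube. Let $\gamma=\Pr[2/5<a<3/5]$, and let $g$ be the indicator of the event $a>1/2$. Let $d=c_0t^2$; if the algorithm is non-adaptive, we may instead let $d=400t$. Then
\[
\sum_{|T|>d}\widehat g(T)^2\le(4e)^{d+1}\gamma.
\]
\end{lemma}

\begin{proof}
Let $k=d+1$. Give each free coordinate an independent label, which is $0$ with probability $1/2$ and is otherwise uniform in $[k]$. Pick a uniform point $u$ of the subcube. For $z\in\{0,1\}^k$, obtain $u^z$ from $u$ by flipping every coordinate whose label $r\in[k]$ has $z_r=1$. Put $G(z)=g(u^z)$.

Each $u^z$ is uniform. So, except with probability $2^k\gamma$, none of the values $a(u^z)$ lies in $(2/5,3/5)$. We claim that $G$ then has degree at most $d$. The function $z\mapsto a(u^z)$ has degree at most $2t$ and is within $2/5$ of $G$, so for $d=c_0t^2$ the claim is (F4). In the non-adaptive case, let $\sigma_r$ be the probability that a measurement of the $t$ address registers, made just before the oracle is applied, shows an address with label $r$. Then $\sum_{r\in[k]}\sigma_r\le t$. Flipping $z_r$ moves the final state by at most $2\sqrt{\sigma_r}$, and so changes $a(u^z)$ by at most $4\sqrt{\sigma_r}$. If $G$ depends on $z_r$, some such change is at least $1/5$, whence $\sigma_r\ge1/400$. Thus $G$ depends on at most $400t$ variables, proving the claim.

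It follows that $\E[\widehat G([k])^2]\le2^k\gamma$. Call a set $T$ of coordinates \emph{odd} if each label in $[k]$ occurs in it an odd number of times. Then $\widehat G([k])=\sum_{T\text{ odd}}\widehat g(T)\chi_T(u)$, so
\[
\sum_T\widehat g(T)^2\Pr[T\text{ is odd}]\le2^k\gamma.
\]
Suppose $|T|\ge k$, and condition on the labels of all but $k$ of its elements. Say $b$ labels in $[k]$ have so far occurred an even number of times. The set $T$ is odd if the remaining elements receive each of these $b$ labels exactly once, and otherwise receive $0$. This has probability
\[
\frac{k!}{(k-b)!}\,(2k)^{-b}\,2^{-(k-b)}\ge2^{-k}\frac{k!}{k^k}\ge(2e)^{-k}.
\]
The lemma follows.
\end{proof}

\subsection{Bounding the redundancy}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $p=n/m$, let $\rho\ge0$ be the redundancy, and let $L=\delta^2m/4$. If $L<\log(m+1)$, then $\delta^6m\le64\log^3(m+1)/m^2=O(1)$, and the theorem is trivial for large $C$. So assume $L\ge\log(m+1)$.

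Let $X$ be uniform in $B(m,n)$ and let $Y=f(X)$. Then $H(Y)=s-\rho$. Running the query algorithm on a uniform superposition of the indices is a single $t$-probe algorithm, with final state $\Psi(y)=m^{-1/2}\sum_i|i\rangle\otimes\psi_i(y)$. Apply Lemma~\ref{lm:couple} to it, and define
\[
p_{i,\pi}=\Pr[X_i=1\mid\Pi=\pi],\qquad
\epsilon_{i,\pi}=\E\bigl[\|\psi_i(Y)-\psi_i(U)\|^2\bigm|\Pi=\pi\bigr]\le4.
\]
With $i$ uniform in $[m]$, part (iii) of that lemma and Jensen's inequality give
\begin{equation}\label{eq:close}
\E_{i,\Pi}\sqrt{\epsilon_{i,\Pi}}\le5^t(8t\rho/L)^{1/4}.
\end{equation}

\medskip\noindent\emph{The probabilities $p_{i,\pi}$ are close to $p$:}
Let $\bar p=\E\wt(X)/m$. Since $\bar p\le p\le1/2$, we have
\begin{align*}
\E_{i,\Pi}\KL(p_{i,\Pi}\|p)
&=\bar p\log\frac1p+(1-\bar p)\log\frac1{1-p}-\frac1m\sum_iH(X_i\mid\Pi)\\
&\le h(p)-\frac{H(X)-H(\Pi)}{m}\le\frac{\log(m+1)+L}{m}\le\frac{\delta^2}{2}.
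\end{align*}
By (F5), it follows that
\begin{equation}\label{eq:marginal}
\E_{i,\Pi}|p_{i,\Pi}-p|\le\delta/2.
\end{equation}

\medskip\noindent\emph{They are also nearly dyadic:}
Fix $i$, condition on $\Pi=\pi$, and write $\epsilon=\epsilon_{i,\pi}$. We claim that
\begin{equation}\label{eq:dyadic}
\dist(p_{i,\pi},2^{-d}\Z)\le2^{11d+17}\sqrt\epsilon.
\end{equation}
Suppose the scheme is exact. The projector on the wrong answer annihilates $\psi_i(Y)$, so $|a_i(U)-X_i|\le\|\psi_i(U)-\psi_i(Y)\|^2$. Thus the restriction $R$ of $a_i$ to $\pi$ has $\eta(R)\le\epsilon$ and $|\E R-p_{i,\pi}|\le\epsilon$. By (F1) and Lemma~\ref{lm:dyadic}, the left side of \eqref{eq:dyadic} is at most $(2^{9d+9}+1)\epsilon$.

Suppose instead that the scheme has bounded error. By Markov's inequality, except with probability $900\epsilon$, the two states are within $1/30$ of each other, and then $|a_i(U)-X_i|\le1/3+2/30=2/5$. So in Lemma~\ref{lm:tail}, applied to $a_i$ on $\pi$, we have $\gamma\le900\epsilon$ and $|\E g-p_{i,\pi}|\le900\epsilon$. Let $R$ be the part of $g$ of degree at most $d$. Then $\E R=\E g$, $\|R\|_2\le1$, and
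\[
\eta(R)\le\|R-g\|_2\le30\cdot4^{d+1}\sqrt\epsilon.
\]
By Lemma~\ref{lm:dyadic}, the left side of \eqref{eq:dyadic} is at most $900\epsilon+2^{11d+16}\sqrt\epsilon$. Since $\epsilon\le2\sqrt\epsilon$, the claim holds in both cases.

\medskip
Finally, $\delta\le|p_{i,\pi}-p|+\dist(p_{i,\pi},2^{-d}\Z)$ for all $i$ and $\pi$. Averaging, and using \eqref{eq:close}, \eqref{eq:marginal} and \eqref{eq:dyadic}, we get
\[
\frac\delta2\le2^{11d+17}\,5^t\left(\frac{32t\rho}{\delta^2m}\right)^{1/4}.
\]
As $t\le d$, this gives $\rho\ge2^{-Cd}\delta^6m$ for an absolute constant $C$.
\end{proof}

\section{The schemes}

The lower bound suggests what a good scheme must do. To have redundancy about $m2^{-k}$, it must turn uniform bits into bits whose bias is correct to $\Omega(k)$ binary places. Comparing a $k$-bit number with a threshold does this, and a quantum algorithm can make the comparison with $O(\sqrt k)$ queries. Storing a separate number for each bit of $x$ would be wasteful. We therefore compute all the numbers from one short string, each of their bits being a parity of $O(1)$ stored bits.

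Throughout this section $p=n/m\in[p_0,1/2]$, $m$ is large, and $k$ is an integer with $2\le k\le\frac14\log m$. Implied constants depend only on $p_0$.

\subsection{Decoding one block}

Let $q=\lceil3/p_0\rceil$ and $N=\lceil m/q\rceil$. Pad $x$ with zeros and cut it into blocks $x^{(1)},\dots,x^{(N)}\in\{0,1\}^q$. For $u\in\{0,1\}^q$, let $\mu(u)=p^{\wt(u)}(1-p)^{q-\wt(u)}$; then $p_0^q\le\mu(u)\le1/8$.

Let $K=k+\lceil q\log(1/p_0)\rceil$, and read strings in $\{0,1\}^K$ as integers, most significant bit first. By rounding down the partial sums of the numbers $2^K\mu(u)$, partition these integers into intervals $I_u$ whose lengths are within $1$ of $2^K\mu(u)$. The density $\nu(u)=2^{-K}|I_u|$ satisfies
\[
(1-2^{-k})\mu(u)\le\nu(u)\le1/4.
\]
A string in $I_u$ will be decoded as $u$. Two integers that differ in their first bit and agree in their second are more than $2^{K-2}$ apart. Hence
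\begin{equation}\label{eq:rigid}
\text{if $\theta\oplus\theta'$ begins with $10$, then $\theta$ and $\theta'$ lie in different intervals.}
\end{equation}

Put $\nu(x)=\prod_b\nu(x^{(b)})$ and $\ell=\lceil mh(p)+q+2^{1-k}N\rceil$. Since $p\le1/2$, every $x\in B(m,n)$ satisfies
\begin{equation}\label{eq:mass}
\nu(x)\ge(1-2^{-k})^Np^n(1-p)^{m-n+q}\ge2^{-\ell}.
\end{equation}
Note that $\ell\le2qN$, and that $\ell\le\log|B(m,n)|+O(2^{-k}m)$ by (F5).

\subsection{A random decoder}

Let $\gamma=2q$ and $\varepsilon=(1000\gamma)^{-2}$. Choose a constant $D\ge2$ so large that the even number $w=2\lceil D^2/\varepsilon\rceil$ satisfies
\begin{equation}\label{eq:constants}
3ew\,(3/4)^{D-1}\le1/2.
\end{equation}
Let $W\in\F_2^{N\times\ell}$ be the matrix of Lemma~\ref{lm:expander}.

Independently for each block $b\in[N]$, choose a matrix $A_b\in\F_2^{K\times\ell}$ as follows. Start with each row being a sum of $w$ independent uniformly random unit vectors. Add row $b$ of $W$ to the first row. If row $b$ of $W$ has odd weight, add one more random unit vector to the first row. Every row of $A_b$ now has even weight, and this weight is $O(1)$, regardless of $k$. Also choose an independent uniform shift $\sigma_b\in\F_2^K$.

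We call the list $(A_b,\sigma_b)_{b\in[N]}$ a \emph{decoder}. It maps $y\in\F_2^\ell$ to the string whose $b$-th block is the $u$ for which $I_u$ contains
\[
\theta_b(y)=A_by\oplus\sigma_b.
\]
The matrix $W$ makes it unlikely that two nearby strings decode to the same $x$, and the random unit vectors do the same for distant strings.

\begin{lemma}\label{lm:second}
For each $x\in B(m,n)$, with probability at least $1/(\ell+4)$ over the decoder, some $y\in\F_2^\ell$ decodes to $x$.
\end{lemma}

\begin{proof}
Let $Z$ be the number of such $y$. Because of the shifts, each $\theta_b(y)$ is uniform and independent of $A_b$. So $\E Z=2^\ell\nu(x)\ge1$ by \eqref{eq:mass}, and
\[
\E[Z^2]=\E Z\cdot\sum_{v\in\F_2^\ell}\phi(v),\qquad
\phi(v)=\prod_b\phi_b(v),\qquad
\phi_b(v)=\Pr\bigl[\theta\oplus A_bv\in I_{x^{(b)}}\bigm|\theta\in I_{x^{(b)}}\bigr],
\]
where $\theta$ is uniform and independent of $A_b$. All rows have even weight, so $\phi(v)$ does not change when $v$ is complemented. It therefore suffices to consider $v$ of weight $a=\omega\ell$ with $\omega\le1/2$. A sum of $j$ random unit vectors is orthogonal to such a $v$ with probability $(1+(1-2\omega)^j)/2\ge1/2$.

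\medskip\noindent\emph{Nearby strings ($0<\omega<2/w$):}
Since $2/w\le\varepsilon/D^2$, at least $Da$ blocks $b$ have $(Wv)_b=1$. For such a block, if the random parts of the first two rows of $A_b$ are both orthogonal to $v$, then $A_bv$ begins with $10$. This event has probability at least $1/4$. It also has probability at least $1-(2w+1)\omega$, since it occurs when all the unit vectors involved miss the support of $v$. By \eqref{eq:rigid}, $\phi_b(v)\le\min\{3/4,\,3w\omega\}$. Use the second bound for $a$ of these blocks and the first for $(D-1)a$ others. By \eqref{eq:constants},
\[
\sum_{\wt(v)=a}\phi(v)\le\Bigl(\frac e\omega\Bigr)^a(3w\omega)^a(3/4)^{(D-1)a}\le2^{-a}.
\]

\medskip\noindent\emph{Distant strings ($2/w\le\omega\le1/2$):}
Let $\beta=(1-2\omega)^w$. Since $w\ge4$,
\[
\beta\le(1-2\omega)^2e^{-4(w-2)/w}\le(1-2\omega)^2/4.
\]
The string $A_bv$ is the sum of a string $\xi$ as in (F3) and an independent string, which comes from the additions to the first row. Conditioning on the latter and applying (F3), we get
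\[
\phi_b(v)\le\nu(x^{(b)})^{(1-\beta)/(1+\beta)}\le\nu(x^{(b)})^{1-2\beta}.
\]
Hence $\phi(v)\le\nu(x)2^{2\beta\ell}$ by \eqref{eq:mass}. By (F5), $h(\omega)+2\beta\le1$, and so
\[
\sum_{\wt(v)=a}\phi(v)\le2^{\ell h(\omega)}\,\nu(x)\,2^{2\beta\ell}\le\E Z.
\]

\medskip
Adding $\phi(0)=1$ and doubling to account for complements, we find that
\[
\sum_v\phi(v)\le2\Bigl(2+\frac\ell2\E Z\Bigr)\le(\ell+4)\E Z.
\]
Thus $\Pr[Z>0]\ge(\E Z)^2/\E[Z^2]\ge1/(\ell+4)$.
\end{proof}

If we tolerate a few wrong blocks, a short list of decoders serves all inputs at once.

\begin{lemma}\label{lm:list}
Let $T$ be the least power of two that is at least $2q4^k$. There is a list of $T$ decoders such that, for every $x\in B(m,n)$, one of them maps some $y$ to a string that differs from $x$ in at most $2^{-k}N$ blocks.
\end{lemma}

\begin{proof}
Fix $x$. For a random decoder, let $V$ be the minimum over $y$ of the number of wrongly decoded blocks. Changing one pair $(A_b,\sigma_b)$ changes $V$ by at most $1$. By Lemma~\ref{lm:second} and (F6),
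\[
\frac1{\ell+4}\le\Pr[V=0]\le e^{-2(\E V)^2/N}.
\]
So $\E V=O(\sqrt{m\log m})$. This is at most $2^{-k}N/2$ for large $m$, because $2^{-k}\ge m^{-1/4}$. A second use of (F6) gives $\Pr[V>2^{-k}N]\le\exp(-4^{-k}N/2)$. Therefore $T$ independent decoders all fail for $x$ with probability at most $e^{-qN}<2^{-m}$. A union bound over $x$ completes the proof.
\end{proof}

\subsection{Storage and retrieval}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Build the list of Lemma~\ref{lm:list} into the query algorithm. Given $x$, choose a decoder and a string $y$ as in that lemma, and let $x'$ consist of the first $m$ decoded bits. Then $\wt(x\oplus x')\le q2^{-k}N\le2^{1-k}m$. We store $M_1\circ M_2\circ M_3$, where
\begin{itemize}
\item $M_1$ is the Hadamard encoding of the position of the decoder in the list, and has $T=O(\sqrt m)$ bits;
\item $M_2=y$, and has $\ell$ bits;
\item $M_3$ is the encoding of $x\oplus x'$ given by (F7), and has $O(m\sqrt k\,2^{-k/2})$ bits.
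\end{itemize}
The redundancy is $O(m\sqrt k\,2^{-k/2})$, which is at most $m2^{-k/3}$ once $k$ exceeds a constant $k_0$. To retrieve a bit $x_i$ that lies in block $b$, we proceed as follows.
\begin{description}
\item[Reading $M_1$:] One Bernstein--Vazirani probe identifies the decoder with certainty. Classically, $\log T=O(k)$ probes suffice.
\item[Reading $M_2$:] To find $x'_i$, we find the interval containing $\theta_b(y)$. Each bit of $\theta_b(y)$ is, up to a known constant, a parity of $O(1)$ bits of $y$. A classical algorithm can thus read all of $\theta_b(y)$ with $O(k)$ probes.

A quantum algorithm can simulate a query to $\theta_b(y)$, in superposition over the $K$ positions, with $O(1)$ probes. It compares $\theta_b(y)$ with the left endpoint of each of the $2^q=O(1)$ intervals. A comparison amounts to finding the first position, if any, where the two strings differ. Quantum minimum finding~\cite{DH} does this with $O(\sqrt K)$ queries, and $O(q)$ repetitions reduce its error to $2^{-q}/3$. So $x'_i$ is found with $O(\sqrt k)$ probes and error at most $1/3$.
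\item[Reading $M_3$:] Three classical probes give $x_i\oplus x'_i$, and hence $x_i$.
\end{description}
Thus, for $k_0\le k\le\frac14\log m$, redundancy $m2^{-k/3}$ is achieved with $O(k)$ deterministic probes, and with $O(\sqrt k)$ bounded-error quantum probes. Taking $k=\lfloor c't\rfloor$ or $k=\lfloor c't^2\rfloor$, for a small constant $c'>0$, proves the theorem for all $t$ above some constant $t_0$. For $t\le t_0$, store $x$ itself. By (F5) the redundancy is then at most $(1-h(p_0)/2)m$, which suffices if $c$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Theorem~\ref{thm:upper} with $p_0=p/2$, since $r_Q\le r_D$. For the lower bounds, take $d=2t$ or $d=c_0t^2$ in Theorem~\ref{thm:lower}. If $c$ is small enough, then $2^{(C+6\alpha)d+7}\le m$ throughout the stated ranges of $t$. Hence $\delta\ge2^{-\alpha d}-1/m\ge2^{-\alpha d-1}$, and the redundancy is at least
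\[
m2^{-(C+6\alpha)d-6}-1\ge m2^{-(C+6\alpha)d-7}.\qedhere
\]
\end{proof}

\end{document}
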